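# Selecting Cheap Features for Sparse Polynomial Regression Using Ridge-Guided Slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a program's execution time is useful only if its features are cheap to compute. In the SPORE system, whether a feature is cheap is learned by *slicing* it, which is a separate program analysis. The system fits a model, slices the selected features, rejects the expensive ones, and repeats. In this paper we ask how many slices are needed. We study the LASSO with fixed penalties on a fixed set of polynomial terms, each involving at most $d$ features. We assume known positive bounds, with ratio $\kappa$, on the eigenvalues of the Gram matrix. Our benchmark is the number of slices needed just to verify the final model. We show that the reject-and-refit loop can exceed this benchmark by an unbounded factor, even when $d=1$ and $\kappa=3$. We then propose RIGS (RIdge-Guided Slicing), a deterministic algorithm that returns exactly the same model. For every set of cheap features, it stays within a factor $d+\frac14\sqrt{d\kappa}$ of the benchmark. Finally, we prove that in the worst case over instances this factor is optimal up to $O(\log^{3/2}(2+\kappa/d))$, among all deterministic or randomized strategies that always return the exact model.

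## 1 Introduction

Huang et al. [11] predict the execution time of a program from automatically extracted features, such as loop counts and branch counts. Their SPORE methodology selects a few of these features and combines them in a sparse polynomial. Some of the best predictors are useless, however. Consider the iteration count of a program's main loop. It may explain the execution time almost perfectly, yet the only way to obtain it may be to run the whole program. A program slicer detects this by extracting the code that computes the feature.

The SPORE system therefore alternates between modeling and slicing [4, 11]. It fits a model, slices the features that the model uses, discards those found to be expensive, and fits again. Neither paper bounds the cost of this loop. Each rejection can change the selected set, so slices already performed may be wasted. The loop may also be slicing the wrong features, because each fit assumes that all unexamined features are cheap.

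In this paper, we ask *how many slices it takes to find the model that would have been fitted had all the costs been known*. We treat the LASSO [15] with fixed terms and fixed penalties. Each term involves at most $d$ features, and the eigenvalues of the Gram matrix lie in a known interval $[\phi,\Lambda]$ with $\phi>0$. Let $\kappa=\Lambda/\phi$, and let opt be the number of slices that someone who already knew the answer would need to verify it.

We propose *RI*dge-*G*uided *S*licing (RIGS). It puts a temporary ridge penalty on the terms whose availability is still in doubt, and divides its slicing effort in proportion to their squared coefficients. RIGS finds the exact model with at most

$$\Big(d+\tfrac14\sqrt{d\kappa}\Big)\cdot\mathrm{opt}$$

slices. The factor does not depend on the number of features, the sample size or the size of the model. It needs no statistical assumption on the response or on which features are cheap. For example, it is below 7.4 for cubic terms with $\kappa=100$.

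We also construct, for every $d$ and $\kappa$, an instance on which every exact strategy loses this factor, up to $O(\log^{3/2}(2+\kappa/d))$. Thus the worst-case price of not knowing the costs is $d+\sqrt{d\kappa}$, up to a logarithmic factor.

**Related Work.** Cost-sensitive learning methods such as [12, 16] take the feature costs as input, whereas here the costs must be discovered. Postponing expensive checks is familiar from lazy shortest-path search [6]. Maehara and Yamaguchi [13] approximately solve packing problems with few queries when the unknown data are random.

Comparing a query strategy with the cheapest proof of its answer is the approach of priced information [3] and of computing under explorable uncertainty [7]. Blanc et al. [2] give an average-case, bounded-error guarantee for Boolean functions in terms of total influence. The closest work is that of Cicalese and Laber [5]. They turn fractional covers of a function's proofs into a query strategy, and the counters in our algorithm are their device. Their covers come from a linear program with one constraint per proof, and their ratio for monotone Boolean functions is the size of the largest minimal proof. For the LASSO, we show that a single elastic-net fit [18] gives a cover whose quality does not depend on the size of any proof. We know of no earlier competitive bound for this problem.

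The spectral inequality in our analysis is standard in convex optimization [14], and the geometric mean $\sqrt{\phi\Lambda}$ also governs the tuning of splitting methods [9]. The combinatorial pattern of our lower bound is adapted from pointer functions [10] and cheat sheets [1]. The new step is to realize it as a LASSO with nearly the smallest possible condition number.

## 2 Overview of the Problem

There are $p$ features and a fixed collection of polynomial *terms*. Term $t$ is a monomial in a set $F_t$ of features. Let $X$ be the data matrix with one column per term, $Y$ the response, and $G=X^TX$. Given penalties $\lambda_t>0$, the objective is

$$\mathcal L(\beta)=\frac12\|Y-X\beta\|_2^2+\sum_t\lambda_t|\beta_t|. \tag{1}$$

This covers the linear screening step of SPORE-LASSO at a fixed penalty. It also covers the adaptive LASSO [17] on a fixed polynomial expansion with fixed weights. We assume that $G$ is positive definite, so all minimizers below are unique.

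An unknown set $R$ of features is *cheap*, and the rest are *expensive*. A term is *available* if $F_t\subseteq R$. The target $\beta^*=\beta^*(R)$ minimizes (1) over vectors supported on the available terms. Slicing feature $j$ reveals whether $j\in R$. A *strategy* knows the data, slices features adaptively, and must output $\beta^*(R)$ for every $R$. A randomized strategy is a distribution over such strategies.

Write $g(\beta)=X^T(Y-X\beta)$ and $g^*=g(\beta^*)$. A vector $\beta$ supported on a set of allowed terms minimizes (1) over that set if and only if, for every allowed $t$,

$$g_t(\beta)=\lambda_t\,\mathrm{sign}(\beta_t)\ \text{ if }\beta_t\ne0,\qquad |g_t(\beta)|\le\lambda_t\ \text{ if }\beta_t=0. \tag{2}$$

We call a term *active* if $\beta^*_t\neq0$, and *blocked* if $|g^*_t|>\lambda_t$. A blocked term would improve the fit, and by (2) it is unavailable.

A set $C$ of features is a *certificate* for $R$ if $\beta^*(R')=\beta^*(R)$ whenever $R'\cap C=R\cap C$. Let $\mathrm{opt}(R)$ be the size of a smallest certificate. The features sliced by any strategy form a certificate, so no strategy uses fewer than $\mathrm{opt}(R)$ slices.

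**Lemma 2.1.** *A set $C$ is a certificate for $R$ if and only if it contains every feature of every active term, and at least one expensive feature of every blocked term.*

All proofs are in the supplementary material that follows the references.

## 3 Slicing Strategies

### 3.1 Reject-and-Refit and Its Drawback

Algorithm 1 is the loop of [4, 11], applied to the objective (1).

---
**Algorithm 1** Reject-and-Refit

1. Minimize (1) over the terms that contain no feature known to be expensive.
2. Slice every unsliced feature that the fitted model uses.
3. If all features of the model are cheap, return it. Otherwise go to Step 1.

---

**Proposition 3.1.** *Algorithm 1 returns $\beta^*$ after at most $\mathrm{opt}(R)+1$ fits. However, for every $p\ge2$ there is a linear instance, with unit-norm columns and a Gram matrix of condition number 3, on which it slices all $p$ features although $\mathrm{opt}(R)=1$.*

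The loop thus needs few rounds, but a round can be wasteful. One expensive feature can draw many other features into the model, and all of them leave when it is rejected.

### 3.2 RIGS Methodology and Algorithm

At any point in the search, we call a term *dead* if one of its features is known to be expensive. We call it *safe* if all of its features are known to be cheap, and *open* otherwise. RIGS repeats two steps.

**Step 1:** Fit the model with a ridge penalty $\gamma$ on the open terms:

$$\beta=\arg\min\Big\{\mathcal L(\beta)+\frac\gamma2\sum_{t\text{ open}}\beta_t^2\ :\ \beta_t=0\text{ for all dead }t\Big\}. \tag{3}$$

**Step 2:** Share the weight $\beta_t^2$ of each open term equally among its unsliced features. Let each feature accumulate credit at a rate equal to its total share, and slice the first feature whose credit reaches 1.

With $\gamma=0$, the fit trusts the open terms completely, as Algorithm 1 does. As $\gamma\to\infty$, it ignores them. The choice $\gamma=\sqrt{d\phi\Lambda}$ balances the two kinds of error.

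---
**Algorithm 2** RIGS

**Input:** $X$, $Y$, penalties $\lambda_t$, ridge parameter $\gamma$
**Output:** $\beta^*$

1. Set $e_j=0$ for every feature $j$.
2. Compute $\beta$ from (3). If $\beta_t=0$ for every open $t$, return $\beta$.
3. Let $n_t$ be the number of unsliced features in $F_t$. For unsliced $j$, set $\nu_j=\sum_{t\text{ open},\,j\in F_t}\beta_t^2/n_t$. For sliced $j$, set $\nu_j=0$.
4. Let $\tau=\min_{j:\nu_j>0}(1-e_j)/\nu_j$, and let $j^*$ attain the minimum.
5. Set $e_j\leftarrow e_j+\tau\nu_j$ for all $j$, slice $j^*$, and go to line 2.

---

RIGS solves one convex problem per slice, and one more at the end. We analyze it under the following conditions:

1. Every term involves at most $d$ distinct features.
2. The eigenvalues of $G$ lie in $[\phi,\Lambda]$, with $\phi>0$. We write $\kappa=\Lambda/\phi$.

**Theorem 3.2.** *Under Conditions 1 and 2, for every response $Y$ and every cheap set $R$, RIGS with $\gamma=\sqrt{d\phi\Lambda}$ returns $\beta^*(R)$ after at most $K\cdot\mathrm{opt}(R)$ slices, where*

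$$K=d\left(1+\frac{(\Lambda-\phi)^2}{4(\gamma+\phi)(\gamma+\Lambda)}\right)\le d+\frac14\sqrt{d\kappa}.$$

*For $d=1$, the factor is $K=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$.*

**Remark.** Condition 1 holds for any expansion of degree $d$. The output is exact for every $\gamma\ge0$, so poor eigenvalue estimates affect only the number of slices. If slicing feature $j$ has a known price, we let its counter run up to that price, and the same factor holds for total prices.

The proof uses Condition 2 only for uniqueness and for the principal submatrices of $G$ indexed by $\mathrm{supp}(\beta)\cup\mathrm{supp}(\beta^*)$, where $\beta$ is a fit made during the run. So $G$ may be singular, provided that $\beta^*(R)$ is unique for every $R$ and these submatrices obey the bounds. We do not prove that the intermediate fits are sparse.

## 4 Optimality Results

We now compare RIGS with all other strategies, and then relate the benchmark to the size of the model.

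**Comparison to Every Strategy.** The next theorem places no limit on a strategy's computation time.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For every integer $d\ge1$ and every $\kappa\ge1$, there is an instance satisfying Conditions 1 and 2, with a common penalty $\lambda_t=\lambda$, on which every randomized strategy has a cheap set $R$ with $\mathrm{opt}(R)\ge1$ and*

$$\mathbb E[\text{number of slices}]\ \ge\ c_0\,\frac{d+\sqrt{d\kappa}}{\log^{3/2}(2+\kappa/d)}\ \mathrm{opt}(R).$$

**Remark.** The terms of this instance are a chosen set of monomials, not a full polynomial expansion. For $d=1$ it is an ordinary linear LASSO.

**Structure of the Hard Instance.** The instance has two grids, each with $m$ rows of $m$ features. In each grid, one row is entirely cheap and every other row hides one expensive feature. The two cheap rows form the address of one of $m^2$ "sheets" of further features. The cheap features of that sheet spell out where the expensive grid features lie.

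We design the Gram matrix so that the LASSO follows these pointers. A verifier then needs only $O(m\log m)$ slices. A strategy must find either the rows or the sheet, and this takes $\Omega(m^2)$ slices. In particular, without a bound on $\kappa$, finding the model can take nearly quadratically more slices than verifying it.

**Size of the Benchmark.** When cheap features occur at random, opt is proportional on average to the size of the final model. The identity below is a case of the sampling lemma of Gärtner and Welzl [8].

**Corollary 4.2.** *Consider the linear LASSO under Condition 2. Suppose that each feature is cheap independently with probability $q\in(0,1)$, and let $s=\mathbb E|\mathrm{supp}(\beta^*)|$. Then $\mathbb E\,\mathrm{opt}(R)=s/q$. Hence every strategy needs at least $s/q$ slices on average, and RIGS needs at most $\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\cdot\frac sq$.*

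## 5 Conclusion

We studied the cost of the loop between modeling and slicing in execution-time prediction. For a fixed LASSO objective with a positive definite Gram matrix, the best worst-case ratio between finding the model and verifying it is $d+\sqrt{d\kappa}$, up to a logarithmic factor. A deterministic algorithm that makes one elastic-net fit per slice achieves the upper bound. Our results are theoretical, and we have not measured RIGS on program data. They do not cover SPORE-FoBa or penalties that are retuned after each rejection. Whether the logarithmic gap can be closed remains open.

# Supplementary Material

## A Certificates and the Reject-and-Refit Loop

**Proof of Lemma 2.1.** Suppose that $C$ contains the stated features and that $R'$ agrees with $R$ on $C$. Under $R'$, every active term is available and no blocked term is. So $\beta^*(R)$ satisfies (2) for $R'$, and $\beta^*(R')=\beta^*(R)$.

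Conversely, suppose that $C$ misses a feature $j$ of an active term. Then $R\setminus\{j\}$ agrees with $R$ on $C$ and makes $\beta^*(R)$ infeasible. Suppose instead that $C$ contains no expensive feature of a blocked term $t$. Then $R\cup F_t$ agrees with $R$ on $C$, and under it $\beta^*(R)$ violates (2) at $t$. ∎

**Proof of Proposition 3.1.** The allowed terms always include the available ones. So a fit that uses only available terms equals $\beta^*$, and the output is correct.

Suppose that a fit $\beta$ uses no blocked term. Consider the set consisting of the available terms and $\mathrm{supp}(\beta)$. The vector $\beta$ is optimal over this set, because it is optimal over a larger one. The vector $\beta^*$ is optimal over it by (2). Hence $\beta=\beta^*$, and the loop stops.

Every fit but the last therefore uses a blocked term. Fix a smallest certificate $C$. By Lemma 2.1, that term contains an expensive feature of $C$. This feature was not rejected earlier and is rejected now. So there are at most $|C|+1$ fits.

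For the example, let $\varepsilon=1/(2\sqrt{p-1})$ and

$$G=\begin{pmatrix}1&-\varepsilon\mathbf 1^T\\-\varepsilon\mathbf 1&I\end{pmatrix}.$$

Its extreme eigenvalues are $1/2$ and $3/2$. Take $X=G^{1/2}$ and $\lambda_t=1$, and choose $Y$ with $X^TY=(2,1,\dots,1)^T$. The vector $\beta=\frac43(1,\varepsilon,\dots,\varepsilon)^T$ has $g(\beta)=\mathbf 1$. It is therefore the first fit, and all $p$ features are sliced. If feature 1 is expensive, then $\beta^*=0$ and only term 1 is blocked, so $\mathrm{opt}(R)=1$. ∎

## B Analysis of RIGS

Fix $R$ and one fit $\beta$ of (3). Split the weight $\sum_{t\text{ open}}\beta_t^2$ into three parts: $w_A$ from active terms, $w_B$ from blocked terms, and $w_0$ from the remaining open terms. The algorithm cannot see this split. The key lemma says that $w_0$ cannot dominate.

**Lemma B.1.** *Under Condition 2, for every $\gamma\ge0$,*

$$(\gamma+\phi)(\gamma+\Lambda)\,w_0\ \le\ \frac{(\Lambda-\phi)^2}{4}\Big(w_B+\frac{\gamma^2}{\phi\Lambda}\,w_A\Big).$$

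*Proof.* Let $g=g(\beta)$, $\Delta=\beta-\beta^*$ and $D=G\Delta=g^*-g$. Define

$$\psi_t=(D_t-\phi\Delta_t)(D_t-\Lambda\Delta_t).$$

By Condition 2,

$$\sum_t\psi_t=\Delta^T(G-\phi I)(G-\Lambda I)\Delta\le0. \tag{4}$$

We bound each $\psi_t$ from below. Note that $\psi_t\ge0$ whenever $\Delta_tD_t\le0$.

First let $t$ be dead, or safe, or open with $\beta_t=0$. If $t$ is unavailable, then it is not safe, so $\beta_t=\beta^*_t=0$ and $\Delta_t=0$. If $t$ is available, then it is not dead. In that case $g_t$ and $g_t^*$ are subgradients of $\lambda_t|\cdot|$ at $\beta_t$ and $\beta_t^*$ respectively, and monotonicity of subgradients gives $\Delta_tD_t\le0$. In both cases $\psi_t\ge0$.

Now let $t$ be open with $\beta_t\ne0$. The two signs are symmetric, so assume $\beta_t>0$. Optimality in (3) gives $g_t=\lambda_t+\gamma\beta_t$. There are three cases.

- *The term is neither active nor blocked.* Then $\Delta_t=\beta_t$ and $g^*_t\le\lambda_t$, so $D_t\le-\gamma\beta_t$. Hence $\psi_t\ge(\gamma+\phi)(\gamma+\Lambda)\beta_t^2$.

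- *The term is blocked.* Then $\Delta_t=\beta_t$. Minimizing $\psi_t$ over all real $D_t$ gives $\psi_t\ge-\frac14(\Lambda-\phi)^2\beta_t^2$.

- *The term is active.* If $\beta^*_t<0$, then $\Delta_t>0>D_t$, so $\psi_t\ge0$. If $\beta_t^*>0$, then $D_t=-\gamma\beta_t$, and minimizing over all real $\Delta_t$ gives
$$\psi_t\ge-\frac{(\Lambda-\phi)^2}{4}\cdot\frac{\gamma^2}{\phi\Lambda}\,\beta_t^2.$$

Substituting these bounds into (4) proves the lemma. ∎

**Proof of Theorem 3.2.** Every open term has an unsliced feature. So each iteration that does not return slices a new feature, and the algorithm terminates.

At termination, $\beta$ is supported on safe terms. The ridge penalty has zero gradient at this point, so $\beta$ satisfies (2) at all safe and open terms. These include every available term, and so $\beta=\beta^*$.

Fix a smallest certificate $C$, and consider an iteration that does not return. By Lemma 2.1, an open active term gives all of its weight to features in $C$. An open blocked term has an expensive feature in $C$. That feature is unsliced, since otherwise the term would be dead, so it receives at least a fraction $1/d$ of the term's weight. Therefore

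$$\sum_{j\in C}\nu_j\ge w_A+\frac{w_B}d.$$

Let $\theta=(\Lambda-\phi)^2/\big(4(\gamma+\phi)(\gamma+\Lambda)\big)$. Since $\gamma^2=d\phi\Lambda$, Lemma B.1 gives $w_0\le\theta(w_B+d\,w_A)$. Thus

$$\sum_j\nu_j=w_0+w_A+w_B\le(1+\theta)(w_B+d\,w_A)\le K\sum_{j\in C}\nu_j.$$

Multiplying by $\tau$ and summing over the iterations shows that the final counters satisfy $\sum_je_j\le K\sum_{j\in C}e_j$. Every counter lies in $[0,1]$, and every sliced feature has counter 1. So the number of slices is at most $K|C|$.

Finally, $\theta\le\Lambda/(4\gamma)=\frac14\sqrt{\kappa/d}$, which gives the bound on $K$. For $d=1$ we have $\theta=(\sqrt\kappa-1)^2/(4\sqrt\kappa)$. ∎

**Proof of Corollary 4.2.** Let $j\notin R$. By (2) and uniqueness, $j$ is blocked for $R$ if and only if it is active for $R\cup\{j\}$. Hence $\Pr(j\text{ blocked})=\frac{1-q}q\Pr(j\text{ active})$. By Lemma 2.1, $\mathrm{opt}(R)$ is the number of features that are active or blocked, so its mean is $s/q$. Now apply Theorem 3.2. ∎

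## C Proof of the Lower Bound

We derive Theorem 4.1 from the following statement.

**Proposition C.1.** *Let $d,h\ge1$ be integers, $L=2^h$ and $m=dL$. There is an instance with at most $d$ features per term, a common penalty, and Gram eigenvalues in $[1,\,200\,dL^2h]$, together with a distribution on cheap sets, such that:*

- *$1\le\mathrm{opt}(R)\le10mh$ for every $R$ in the support of the distribution;*
- *every strategy makes at least $m^2/20$ slices on average.*

### C.1 Terms and Cheap Sets

A *row* is an element $r\in\{1,2\}\times[m]$, and a *column* is a string $c\in\{0,1\}^h$. An *address* is a pair $a=(a_1,a_2)\in[m]^2$. It *names* the two rows $(1,a_1)$ and $(2,a_2)$. We use three kinds of terms, on pairwise disjoint sets of features, and denote each term by its coefficient.

- *Grid terms* $y_{rc}$ have $d$ features each. Thus each row has $dL=m$ grid features.
- *Sheet terms* $z_{arkb}$, for $k\in[h]$ and $b\in\{0,1\}$, have one feature each. The $4mh$ terms with address $a$ form *sheet* $a$.
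- *Relay terms* $u_{irc}$, for $i\in[m]$, have one feature each.

We first draw a cheap set $R_0$. In each row independently, one uniformly random grid feature is expensive and the others are cheap. Let $\pi(r)$ be the column containing the expensive feature of row $r$. All relay features are cheap, and all sheet features are expensive.

We then draw an independent uniform address $a$. Call the two rows that it names *planted*, and the other $N=2m-2$ rows *ordinary*. The set $R$ is obtained from $R_0$ by two changes:

- all grid features of the planted rows become cheap;
- the feature of $z_{arkb}$ becomes cheap whenever $r$ is ordinary and $b=\pi(r)_k$.

### C.2 The Objective

Let $f_r=\frac1L\sum_cy_{rc}$. Let $\sigma_r$ be $\frac1{Nh}$ times the sum of all coefficients in the $m$ sheets whose addresses name $r$. Put $\alpha=5Nh$, and define the linear forms

$$P_r=2f_r-\sigma_r,$$
$$S_{irkb}=2\sum_{a':\,a'_1=i}z_{a'rkb}-\sum_{c:\,c_k=b}u_{irc},$$
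$$U_{rc}=3\alpha(y_{rc}-f_r)-\sum_iu_{irc}.$$

Define

$$Q=\frac12\Big(\alpha\|P\|^2+2\|S\|^2+\|U\|^2+\frac\alpha L\|y\|^2+\|z\|^2+\|u\|^2\Big)-\frac{3\alpha}L\sum y+5\sum z+(2h-2)\sum u,$$

where the last three sums run over all coordinates. The function $Q$ does not depend on $R$.

**Eigenvalues.** Let $\tilde y=\sqrt{\alpha/L}\,y$. In the variables $\beta=(\tilde y,z,u)$, write $Q=\frac12\beta^TG\beta-\ell^T\beta$. The last three squared norms in $Q$ sum to $\|\beta\|^2$, so $G\succeq I$.

For the upper bound we use $(v-v')^2\le2v^2+2v'^2$, the Cauchy–Schwarz inequality, and the following counts.

- Each $\sigma_r$ involves $4m^2h$ sheet variables, and each sheet variable occurs in two of the $\sigma_r$.
- Each $S_{irkb}$ involves $m$ sheet variables and $L/2$ relay variables. A sheet variable occurs in one such form, and a relay variable occurs in $h$.
- Each $U_{rc}$ involves $m$ relay variables, each of which occurs in one such form. Also $\sum_c(y_{rc}-f_r)^2\le\sum_cy_{rc}^2$.

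Since $m\le N\le2m$, we obtain

$$\alpha\|P\|^2\le8\|\tilde y\|^2+80m\|z\|^2,$$
$$2\|S\|^2\le16m\|z\|^2+2Lh\|u\|^2,$$
$$\|U\|^2\le180\,mLh\|\tilde y\|^2+2m\|u\|^2.$$

Therefore $G\preceq200\,mLh\cdot I=200\,dL^2h\cdot I$.

**The planted point.** Given $a$ and $\pi$, set the following variables to 1 and all others to 0:

- $y_{rc}$, for planted $r$ and all $c$;
- $z_{arkb}$, for ordinary $r$ and $b=\pi(r)_k$;
- $u_{a_1rc}$, for ordinary $r$ and $c=\pi(r)$.

All of these terms are available under $R$. At this point the forms take the values

$$P_r=\mathbb 1[r\text{ planted}],$$
$$S_{irkb}=\mathbb 1[i=a_1,\ r\text{ ordinary},\ b=\pi(r)_k],$$
$$U_{rc}=-\mathbb 1[r\text{ ordinary},\ c=\pi(r)].$$

We now compute the gradient of $Q$ there. For grid terms,

$$\frac{\partial Q}{\partial y_{rc}}=\frac{2\alpha}LP_r+3\alpha\Big(U_{rc}-\frac1L\sum_{c'}U_{rc'}\Big)+\frac\alpha Ly_{rc}-\frac{3\alpha}L.$$

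This is $0$ on planted rows, and $-3\alpha\,\mathbb 1[c=\pi(r)]$ on ordinary rows.

For sheet terms,

$$\frac{\partial Q}{\partial z_{a'rkb}}=-5\big(\mathbb 1[a'_1=a_1]+\mathbb 1[a_2'=a_2]\big)+4S_{a'_1rkb}+z_{a'rkb}+5.$$

This is nonnegative when $a'\ne a$. When $a'=a$ we have $S_{a_1rkb}=z_{arkb}$, so it equals $5(z_{arkb}-1)$.

For relay terms,

$$\frac{\partial Q}{\partial u_{irc}}=-2\sum_{k=1}^hS_{irkc_k}-U_{rc}+u_{irc}+2h-2.$$

When $u_{irc}=1$, this equals $-2h+1+1+2h-2=0$. Otherwise at most $h-1$ of the summands equal 1, so the derivative is nonnegative.

In summary, the gradient vanishes on the support of the planted point. It is negative exactly at the unavailable grid terms and at the unavailable terms of sheet $a$. Passing from $y$ to $\tilde y$ changes none of these signs.

**The LASSO instance.** Choose $\lambda>0$ at least as large as $\|\nabla_\beta Q\|_\infty$ at each of the finitely many planted points. Let

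$$X=G^{1/2},\qquad Y=G^{-1/2}(\ell+\lambda\mathbf 1),\qquad \lambda_t=\lambda.$$

The terms have disjoint feature sets, and any vector is an entrywise product of $d$ vectors. So there are feature data whose monomials give exactly these columns.

We have $g(\beta)=\lambda\mathbf 1-\nabla_\beta Q(\beta)$. At the planted point, $g_t=\lambda$ on the support, $0\le g_t\le\lambda$ wherever the gradient is nonnegative, and $g_t>\lambda$ wherever it is negative. By (2), the planted point is $\beta^*(R)$. The blocked terms are the $N$ unavailable grid terms and the unavailable terms of sheet $a$.

### C.3 Counting Slices

**Proof of Proposition C.1.** The eigenvalue bounds were shown above. By Lemma 2.1, the following features form a certificate:

- the $2m$ grid features of the planted rows;
- the $N$ expensive grid features;
- the $N$ features of the active relay terms;
- the $4mh$ features of sheet $a$.

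Thus $\mathrm{opt}(R)\le6m+4mh\le10mh$. Sheet $a$ contains active terms, so $\mathrm{opt}(R)\ge1$ and every strategy must slice a feature of that sheet.

By averaging, it suffices to consider a deterministic strategy. Run it on $R_0$ until it stops or has made $M=\lfloor m^2/10\rfloor$ slices. Call a row *exposed* if this run slices its expensive grid feature.

At most $2M/m$ rows have $m/2$ or more of their grid features sliced. Consider a slice in a row where fewer than $m/2$ grid features were sliced before. Given the past, it exposes the row with probability at most $2/m$. Hence the expected number of exposed rows is at most $4M/m$.

The address $a$ is independent of this run. Each row is planted with probability $1/m$, and the run touches at most $M$ of the $m^2$ sheets. So the probability that the run exposes a planted row or touches sheet $a$ is at most

$$\frac{4M}{m^2}+\frac M{m^2}\le\frac12.$$

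Otherwise, the strategy receives the same answers under $R$ as under $R_0$, and it has not touched sheet $a$. It cannot stop at that point under $R$, so it makes at least $M+1\ge m^2/10$ slices. The average is therefore at least $m^2/20$. ∎

**Proof of Theorem 4.1.** First suppose that $\kappa<800d$. Take a single term with $d$ features, a unit-norm column, and $X^TY>\lambda$. Let one uniformly random feature be expensive. By Lemma 2.1, $\mathrm{opt}(R)=1$ and every strategy must slice that feature. This takes at least $(d+1)/2$ slices on average. The claim follows, because $d+\sqrt{d\kappa}\le30d$ and $\log(2+\kappa/d)\ge\log2$.

Now suppose that $\kappa\ge800d$. Let $h\ge1$ be the largest integer with $200\,d\,4^hh\le\kappa$, and apply Proposition C.1. The instance satisfies Condition 2 with $\phi=1$ and $\Lambda=\kappa$. We have $h\le\log_2(\kappa/d)$. Maximality of $h$ gives $\kappa<1600\,dL^2h$, so

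$$m=dL>\frac{\sqrt{d\kappa}}{40\sqrt h}.$$

For any randomized strategy, some $R$ in the support of the distribution requires at least $m^2/20$ slices in expectation. For this $R$, the ratio to $\mathrm{opt}(R)$ is at least

$$\frac{m^2/20}{10mh}=\frac m{200h}\ \ge\ \frac{\sqrt{d\kappa}}{8000\,h^{3/2}}.$$

Since $d\le\sqrt{d\kappa}$, the theorem follows. ∎
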